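# The Price of Averaging: A Tight Lower Bound for Online Edge DNN Inference Serving on Polynomial-Size Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—The EdgeAdaptor framework of Zhao et al. provisions DNN instances online, subject to a bound on each application's average latency. Its stated competitive ratio grows linearly with $\sigma$, the largest ratio of an instance's switching cost to its per-slot operational cost. In covering problems, such a dependence can be replaced by logarithms of the instance size. We show that here it cannot. For every integer $\sigma\ge1$ and every $\varepsilon\in(0,1)$, we construct a system, with dimensions and numerical data polynomial in $\sigma/\varepsilon$, on which every randomized algorithm with $w$ slots of look-ahead has competitive ratio at least $(1-\varepsilon)(1+\sigma/(w+1))$. The bound uses no complexity assumption. It holds with constant prices, a polynomial horizon, and an i.i.d. workload of known distribution. Fixed-horizon control with exactly solved subproblems attains $1+\sigma/(w+1)$, so the leading constant is optimal. In particular, instances of size $N$ force a ratio of $N^{\Omega(1)}$. If per-request deadlines replace the average-latency constraint, and running time is unrestricted, a ratio of $O(\log^2N)$ is achievable.

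**Index Terms**—Edge intelligence, DNN inference serving, online optimization, competitive analysis, lower bounds

## 1 Introduction

An edge server that hosts deep neural networks (DNNs) for many applications must repeatedly decide which model instances to run. Idle instances consume energy, new instances are costly to launch, and unserved requests go to an expensive cloud. Zhao et al. [1] formulate this task as an online mixed integer program. Their framework, EdgeAdaptor, solves a regularized relaxation in each time slot and rounds the result.

The competitive ratio stated in [1, Theorem 4] is a product $r_1r_2$. Its rounding factor $r_2$ is at least $1+\sigma$, where $\sigma$ is the largest ratio of switching cost to per-slot operational cost. Yet $1+\sigma$ is also what one gets by optimizing each slot in isolation. Experience with online covering suggests that much more is possible, since there relaxation and rounding give polylogarithmic ratios however expensive switching may be. It is natural to ask whether better rounding, or a different algorithm, could do the same for inference serving.

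The answer turns on a modeling choice in [1]: latency is constrained *on average* over an application's requests. A slow model may then be useless alone but valuable beside a fast one. We show that this complementarity lets request routing check that the running instances encode a low-degree polynomial. A single new request specifies one coefficient. An offline operator can choose a polynomial that suits many future requests, whereas an online operator must replace almost all of its capacity again and again.

Our main contributions are as follows.

- For every integer $\sigma\ge1$, we prove a lower bound of $(1-\varepsilon)(1+\sigma/(w+1))$ for randomized algorithms with look-ahead $w$, on one system of size polynomial in $\sigma/\varepsilon$ (Theorem 1). The workload is constant except for one uniformly random request per slot. A known fixed-horizon argument matches the bound when running time is unrestricted (Theorem 2).
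- We design a polynomial-size linear system that forces this turnover even when it is satisfied only up to inverse-polynomial error (Lemma 5). This stability keeps every number in the instance polynomial, including the cloud price.
- We separate the two latency models. Average latency forces a ratio of $N^{\Omega(1)}$ on instances of size $N$. Under per-request deadlines, online submodular cover techniques give $O(\log^2N)$, with no bound on running time (Theorem 3 and Corollary 1).

Section 2 reviews related work, and Section 3 states the problem. Section 4 builds the hard system, which Section 5 analyzes. Section 6 treats deadlines, and Section 7 concludes.

## 2 Related Work

For fractional covering with switching costs, Buchbinder, Chen and Naor [2] obtain a logarithmic ratio by regularization. Lin et al. [3] obtain a ratio of the form $1+\sigma/(w+1)$ for geographical load balancing by averaging fixed-horizon controllers. Shi, Lin and Jiao [4] combine regularization with look-ahead, so that the ratio stays bounded as $\sigma$ grows. For integral provisioning with $d$ server types, Albers and Quedenfeld [5] show that the optimal deterministic ratio is $2d$. Their lower bound does not cover randomized algorithms such as EdgeAdaptor.

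Online set cover [6] and online submodular cover [7] admit polylogarithmic ratios. Doron-Arad and Naor [8] recently proved an unconditional $\Omega(\sqrt m)$ lower bound for randomized online set cover with $m$ sets, by hiding the optimum among many nearly disjoint candidates. Levin [9] nearly matched the $O(\log m\log n)$ upper bound for $n$ elements. Because of that upper bound, a set cover lower bound that is polynomial in $m$ needs $2^{m^{\Omega(1)}}$ elements. Our lower bound is polynomial in the whole instance, including the horizon and all numerical data.

The closest work in technique is that of Hoppenworth, Long, Mahabadi and Tarnawski [10] on online directed Steiner network. They use a Johnson-type list-recovery bound to show that a cheap set of labels supports few polynomials. Our Lemma 4 and its use follow the same principle. The difference lies in how low degree is certified. Their labels include entire polynomials on lines, whose number is exponential in the degree. Each of our labels records a single evaluation, and the certificate is a solution of a small linear system. This lets the degree, and with it the ratio, be polynomial in the instance size.

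Three further ingredients have precedents. The linear system consists of local distributions in the style of Sherali and Adams [11]. Imposing a test for every hash function, so that some test uses a collision-free one, is an idea used by Marx [12]. Our realization of linear constraints by request routing is in the spirit of Itai's reduction of linear programming to flows with equality side constraints [13].

## 3 System Model and Problem Formulation

### 3.1 Serving System and Cost Structure

We use the model and notation of [1]. There are $I$ applications, $J$ models, $K$ configurations and $T$ slots. Application $i$ has latency threshold $L_i$ and unit outsourcing cost $c_i$, and it issues $A_i(t)$ requests in slot $t$. Serving one of them with model $j$ and configuration $k$ has accuracy loss $a_{ijk}$, latency $d_{jk}$ and resource consumption $f_{jk}$. The operator runs $y_j(t)\in\{0,\dots,E_j\}$ instances of model $j$, each of capacity $e_j$. All data are nonnegative.

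Given $\mathbf y$ and an accuracy weight $\omega$, the *service cost* of slot $t$ is

$$g_t(\mathbf y)=\min_{\mathbf x\ge0}\ \omega\sum_{i,j,k}a_{ijk}x_{ijk}+\sum_i c_i\Big(A_i(t)-\sum_{j,k}x_{ijk}\Big)$$

subject to

$$\sum_{j,k}x_{ijk}\le A_i(t)\qquad\forall i,\tag{1a}$$

$$\sum_{i,k}f_{jk}x_{ijk}\le e_jy_j\qquad\forall j,\tag{1b}$$

$$\sum_{j,k}(d_{jk}-L_i)x_{ijk}\le0\qquad\forall i.\tag{1c}$$

Constraint (1c) is the average-latency constraint. An instance of model $j$ costs $b_j(t)>0$ to run in slot $t$ and $s_j$ to launch. With $\mathbf y(0)=\mathbf 0$, problem $\mathsf P$ is to minimize

$$\sum_{t=1}^T\Big(g_t(\mathbf y(t))+\sum_jb_j(t)y_j(t)+\sum_js_j\,[y_j(t)-y_j(t-1)]^+\Big).\tag{2}$$

### 3.2 Online Algorithms

An algorithm with *look-ahead* $w\ge0$ knows the system and $T$. It chooses $\mathbf y(t)$ after seeing the workloads and prices through slot $t+w$. The setting of [1] is $w=0$. We place no limit on running time.

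Let $\mathrm{ALG}$ and $\mathrm{OPT}$ denote the online and optimal offline costs. A randomized algorithm is $r$-competitive if $\mathbb E[\mathrm{ALG}]\le r\cdot\mathrm{OPT}+r_0$ for every input fixed in advance. The constant $r_0$ may depend on the system, but not on $T$ or the input sequence.

An instance is *$\sigma$-bounded* if $s_j\le\sigma b_j(t)$ for all $j$ and $t$. It has *size at most $N$* if $I,J,K\le N$ and all numerical data, including each $A_i(t)$ and $b_j(t)$, are integers no larger than $N$.

## 4 Hard Instance Design

We first describe a system of linear inequalities and then realize it as a serving system.

### 4.1 Parameters and Labels

Fix an integer $\sigma\ge1$ and $\varepsilon\in(0,1)$. Table 1 defines the parameters. The numbers $1/\delta$, $\tau$, $m$, $n$, $1/\theta$, $M$, $q$ and $1/\eta$ are integers bounded by a polynomial in $\sigma/\varepsilon$.

**TABLE 1. Parameters of the Construction**

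| Notation | Value | Role |
|---|---|---|
| $\delta$ | $1/\lceil6/\varepsilon\rceil$ | accuracy of the bound |
| $\tau$ | $\sigma/\delta$ | length of an offline block |
| $m$ | $\tau^2$ | coefficients that requests can specify |
| $n$ | $m/\delta$ | number of layers |
| $\theta$ | $\delta/(6n)$ | agreement threshold |
| $M$ | $6\sigma n/\theta$ | list size |
| $q$ | a prime in $(nM^2,2nM^2]$ | field size |
| $\eta$ | $\theta/(2q^2)$ | tolerated violation |

Let $\mathbb F=\mathbb F_q$ and $[n]=\{1,\dots,n\}$. A *label* is a triple $(h,\beta,v)\in[n]\times\mathbb F\times\mathbb F$, and $h$ is its *layer*. For $z\in\mathbb F^n$, define

$$P^z_h(X)=\sum_{l=1}^hz_lX^{l-1},\qquad S(z)=\big\{(h,\beta,P^z_h(\beta)):h\in[n],\ \beta\in\mathbb F\big\},$$

with $P^z_0=0$ and $0^0=1$. Thus $|S(z)|=nq$. A *trigger* is a pair $(p,\zeta^*)\in[m]\times\mathbb F$. It expresses the demand that $z_p=\zeta^*$.

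### 4.2 A Linear Certificate

The variables take real values in $[0,1]$. They are $\pi_{h,\zeta}$ for $h\in[m]$ and $\zeta\in\mathbb F$, and

$$\mu_{h,\alpha,\beta}(u,v,\zeta)\qquad\text{for }h\in[n]\text{ and }\alpha,\beta,u,v,\zeta\in\mathbb F.$$

The latter is meant to indicate that $P^z_{h-1}(\alpha)=u$, $P^z_{h-1}(\beta)=v$ and $z_h=\zeta$. Given $h,\alpha,\beta$, write

$$u^+=u+\zeta\alpha^{h-1},\qquad v^+=v+\zeta\beta^{h-1}.$$

Let $\mu_{h,\alpha,\beta}[\mathcal E]$ be the sum of the variables whose triple $(u,v,\zeta)$ satisfies a condition $\mathcal E$.

For a label set $S$ and a trigger $(p,\zeta^*)$, we impose the following constraints for all values of the free indices:

$$\mu_{h,\alpha,\beta}[\text{all triples}]\le1,\tag{3a}$$

$$\mu_{1,\alpha,\beta}[u=v=0]\ge1,\tag{3b}$$

$$\mu_{h,\alpha,\beta}[u^+=u_0,\,v^+=v_0]\le\mu_{h+1,\alpha,\beta}[u=u_0,\,v=v_0]\quad(h<n),\tag{3c}$$

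$$\mu_{h,\alpha,\beta}[u=u_0,\,\zeta=\zeta_0]\le\mu_{h,\alpha,0}[u=u_0,\,\zeta=\zeta_0]\quad(\beta\ne0),\tag{3d}$$

$$\mu_{h,\alpha,\beta}[\zeta=\zeta_0]+\pi_{h,\zeta_0}\ge1\quad(h\le m),\tag{3e}$$

$$\pi_{h,\zeta_0}+\mathbf 1\{(h,\zeta_0)=(p,\zeta^*)\}\le1\quad(h\le m),\tag{3f}$$

$$\sum_\alpha\mu_{h,\alpha,\beta}[v^+=v_0]\le B\cdot\mathbf 1\{(h,\beta,v_0)\in S\}.\tag{3g}$$

The integer $B\ge q$ is fixed in Section 4.3. We call $S$ *feasible* for the trigger if (3) has a solution. We call it *$\eta$-feasible* if some assignment of values in $[0,1]$ violates each constraint by at most $\eta$.

**Lemma 1.** *The set $S(z)$ is feasible for every trigger $(p,z_p)$ with $p\in[m]$.*

**Proof.** Let $\mu_{h,\alpha,\beta}$ be the unit mass on $(P^z_{h-1}(\alpha),P^z_{h-1}(\beta),z_h)$, and let $\pi_{h,\zeta}=\mathbf 1\{z_h\ne\zeta\}$. On this triple, $(u^+,v^+)=(P^z_h(\alpha),P^z_h(\beta))$, and $(u,\zeta)$ does not depend on $\beta$. Hence (3a)–(3f) hold. The left side of (3g) is $q$ for labels in $S(z)$ and $0$ otherwise. □

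### 4.3 Realization by Average-Latency Constraints

We take $K=1$ and drop the index $k$. Every model has $E_j=f_j=1$. Each application has a few *designated* models, on which its accuracy loss is $0$. Its loss on every other model is $1$.

*Constraint Models.* Write each constraint in (3) as a "$\le$" inequality with all variables on the left. Each variable occurs in it at most once, with coefficient $\pm1$. Replace each term $-\varphi$ by $1-\varphi$, adding $1$ to the right side.

Create one model of latency $3$ for each constraint. For (3g), its capacity is $B$, and we call it the *label model* of $(h,\beta,v_0)$. For the other constraints, its capacity is the new right side. This is a positive integer no larger than the number of variables in the constraint.

*Variable Rings.* For a variable $\varphi$ with $o$ occurrences, create a ring of $2o$ applications, indexed modulo $2o$. Each has latency threshold $2$ and three designated models:

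1. Applications $2l-1$ and $2l$ share a new model of latency $1$ and capacity $1$.
2. Applications $2l$ and $2l+1$ share a new model of latency $2$ and capacity $2$.
3. Each occurrence of $\varphi$ is assigned its own odd application, and each occurrence of $1-\varphi$ its own even application. The third model of such an application is the model of the constraint containing that occurrence. Every remaining application gets a private model of latency $3$ and capacity $1$.

*Trigger Applications.* For each trigger, create an application with latency threshold $3$. Its only designated model is that of the corresponding constraint (3f).

*Prices.* Let $B$ be the total capacity of all non-label models. This total does not depend on the capacity of the label models. The system (3) has $O(nq^5)$ occurrences of variables, so $I$, $J$ and $B$ are $O(nq^5)$. Also $B\ge q$. Set

$$U=nqB,\qquad b_j(t)=e_j,\qquad s_j=\sigma e_j,\qquad\omega=c_i=c:=12\sigma U/\eta.$$

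Running the label models of one set $S(z)$ costs $U$ per slot.

*Workload.* In every slot, each ring application issues two requests. In addition, a trigger $(p_t,\zeta^*_t)$ is drawn uniformly and independently, and its application issues one request. The other trigger applications issue none.

**Lemma 2.** *Let $S$ be the set of labels whose models run under $\mathbf y$.*

*(a) If all non-label models run and $S$ is feasible for the trigger of slot $t$, then $g_t(\mathbf y)=0$.*

*(b) If $g_t(\mathbf y)\le3\sigma U$, then $S$ is $\eta$-feasible for that trigger.*

**Proof.** For application $l$ of a ring, let $x^1_l,x^2_l,x^3_l$ be its loads on its designated models of latency $1,2,3$.

(a) Take a solution of (3). In the ring of $\varphi$, give odd applications the loads $(\varphi,\,2-2\varphi,\,\varphi)$ and even applications the loads $(1-\varphi,\,2\varphi,\,1-\varphi)$. Every average latency is $2$, the shared ring models are exactly full, and the private models carry at most $1$. Send the trigger request to its designated model. The capacity constraints of the constraint models are now precisely (3).

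(b) Take an optimal routing. Call a request *lost* if it is outsourced or sent to a non-designated model. Each unit of lost requests costs $c$, so their total amount $\Delta$ is at most $\eta/4$.

Fix the ring of $\varphi$. Let $\Delta_l$ be the amount lost by its application $l$, and put $\Delta_\varphi=\sum_l\Delta_l$. We have $x^1_l+x^2_l+x^3_l=2-\Delta_l$. Since every latency is at least $1$, constraint (1c) gives $x^3_l\le x^1_l+\Delta_l$. Together these imply

$$x^1_l+x^2_l/2\ge1-\Delta_l.$$

The shared capacities give $x^1_{2l-1}+x^1_{2l}\le1$ and $x^2_{2l}+x^2_{2l+1}\le2$. Now consider the cyclic sequence

$$x^1_1,\quad1-x^1_2,\quad x^2_2/2,\quad1-x^2_3/2,\quad x^1_3,\quad\dots$$

By these inequalities, each term is at most the next plus a nonnegative slack, and the slacks around the cycle sum to $\Delta_\varphi$. Any two terms therefore differ by at most $\Delta_\varphi$.

Assign $\varphi:=x^1_1\in[0,1]$. For odd $l$,

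$$x^3_l\ge2-\Delta_\varphi-(\varphi+\Delta_\varphi)-2(1-\varphi+\Delta_\varphi)=\varphi-4\Delta_\varphi.$$

For even $l$, the same calculation gives $x^3_l\ge1-\varphi-4\Delta_\varphi$. The active trigger application places its one request, less its lost amount, on its designated model.

Each variable occurs at most once per constraint. So the left side of each rewritten constraint exceeds the load of its model by at most $4\Delta\le\eta$. The claim follows from (1b). □

## 5 Performance Analysis

### 5.1 The Basic Idea

Let $T$ be any positive multiple of $\tau$. We will prove

$$\mathbb E[\mathrm{OPT}]\le(1+3\delta)\,UT,\tag{4a}$$

$$\mathbb E[\mathrm{ALG}]\ge(1-3\delta)\Big(1+\frac\sigma{w+1}\Big)UT.\tag{4b}$$

Inequality (4a) holds because one vector $z$ satisfies any collection of triggers with distinct positions.

For (4b), we show that an affordable label set agrees noticeably with only a few polynomials. Some point $\alpha$ distinguishes them all, so the value $u$ at $\alpha$ serves as a short name for a whole polynomial. By (3d), the distribution of this name and of the next coefficient is essentially the same for every $\beta$. The extended polynomial must therefore be supported at many points, which makes it one of the few polynomials of the next layer. The errors of this induction add across layers rather than multiply. Finally, a random trigger is unlikely to match any polynomial that was supported before the trigger was seen.

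### 5.2 Cost of the Offline Optimum

**Lemma 3.** *Inequality (4a) holds.*

**Proof.** Cut the horizon into blocks of $\tau$ slots. Cut again just before each slot whose position $p_t$ has already occurred in its block. A given slot causes such a cut with probability at most $\tau/m=1/\tau$, so the expected number of pieces is at most $2T/\tau$.

Within a piece the positions are distinct. Choose $z$ with $z_{p_t}=\zeta^*_t$ throughout the piece, and run the label models of $S(z)$. Run all non-label models at all times. By Lemmas 1 and 2(a), the service cost is zero.

The label models cost $UT$ to run and, in expectation, at most $\sigma U\cdot2T/\tau=2\delta UT$ to launch. The other models cost $B(T+\sigma)\le2BT\le\delta UT$. □

### 5.3 Forced Turnover of Instances

A polynomial $P\in\mathbb F[X]$ of degree less than $h$ is *heavy for $S$ in layer $h$* if $(h,\beta,P(\beta))\in S$ for at least $\theta q$ values of $\beta$. The next lemma is a standard Johnson-type bound.

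**Lemma 4.** *If $|S|\le3\sigma nq$, there are at most $M$ pairs $(h,P)$ such that $P$ is heavy for $S$ in layer $h$.*

**Proof.** Suppose there are $M+1$ such pairs. Each accounts for at least $\theta q$ labels of $S$, and two distinct pairs share fewer than $n$ labels. Since $nM\le\theta q$,

$$|S|\ge(M+1)\theta q-\binom{M+1}2n\ge\frac{(M+1)\theta q}2>3\sigma nq,$$

a contradiction. □

A trigger $(p,\zeta^*)$ is *fresh* for a label set $S'$ if no polynomial that is heavy for $S'$, in any layer, has $\zeta^*$ as its coefficient of $X^{p-1}$. Every trigger is fresh for the empty set.

**Lemma 5.** *Suppose that $|S|\le3\sigma nq$ and that $S$ is $\eta$-feasible for a trigger that is fresh for $S'$. Then $|S\setminus S'|\ge(1-2\delta)nq$.*

**Proof.** Let $(p,\zeta^*)$ be the trigger, and fix an assignment that witnesses $\eta$-feasibility. From (3f), (3e) and (3a),

$$\mu_{p,\alpha,\beta}[\zeta\ne\zeta^*]\le3\eta\qquad\text{for all }\alpha,\beta.\tag{5}$$

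*Decoding.* By Lemma 4, at most $n\binom M2<q$ points are roots of a difference of two distinct polynomials that are heavy for $S$. Fix a point $\alpha$ that is not such a root.

Put $\mathcal H_0=\{0\}$. For $h\ge1$, let $\mathcal H_h$ consist of the polynomials that are heavy for $S$ in layer $h$ and that, if $h\ge p$, have $\zeta^*$ as their coefficient of $X^{p-1}$. Evaluation at $\alpha$ is injective on each $\mathcal H_h$.

In layer $h$, call a pair $(u,\zeta)$ *decodable* if $u=P(\alpha)$ for some $P\in\mathcal H_{h-1}$ and, in the case $h=p$, also $\zeta=\zeta^*$. This $P$ is unique, and we define

$$Q_{u,\zeta}=P+\zeta X^{h-1}.$$

The polynomial $Q_{u,\zeta}$ does not depend on $\beta$, and $Q_{u,\zeta}(\alpha)=u^+$. If $h\ge p$, its coefficient of $X^{p-1}$ is $\zeta^*$.

Call a triple $(u,v,\zeta)$ *explained at $\beta$* if $(u,\zeta)$ is decodable and $v^+=Q_{u,\zeta}(\beta)$, or equivalently $v=P(\beta)$. For a condition $\mathcal E$ that may depend on $\beta$, write

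$$\langle\mathcal E\rangle_h=\frac1q\sum_\beta\mu_{h,\alpha,\beta}[\mathcal E],\qquad\gamma_h=\langle\text{explained}\rangle_h.$$

*Two Estimates.* For every label set $R$,

$$\big\langle\text{explained},\ Q_{u,\zeta}\text{ not heavy for }R\text{ in layer }h,\ (h,\beta,v^+)\in R\big\rangle_h\le2\theta.\tag{6}$$

To see this, fix a decodable pair $(u_0,\zeta_0)$ whose polynomial is not heavy for $R$ in layer $h$. It contributes only when $(h,\beta,Q_{u_0,\zeta_0}(\beta))\in R$, which holds for fewer than $\theta q$ values of $\beta$. By (3d), its mass at each such $\beta$ is at most $\mu_{h,\alpha,0}[u=u_0,\zeta=\zeta_0]+\eta$. Summing over at most $q^2$ pairs and using (3a) bounds the left side of (6) by $\theta(1+\eta+q^2\eta)\le2\theta$.

Next, for each $\beta$, sum (3g) over the at most $q$ labels $(h,\beta,v_0)\notin S$. This gives

$$\big\langle(h,\beta,v^+)\notin S\big\rangle_h\le q\eta.\tag{7}$$

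*Induction Over Layers.* We claim that $\gamma_h\ge1-3h\theta$. By (3b) and (5), $\gamma_1\ge1-4\eta\ge1-3\theta$.

Let $h<n$. Applying (6) with $R=S$, together with (7), gives

$$\langle\text{explained},\ Q_{u,\zeta}\in\mathcal H_h\rangle_h\ge\gamma_h-2\theta-q\eta.$$

Every triple counted here has $(u^+,v^+)=(P(\alpha),P(\beta))$ for some $P\in\mathcal H_h$. For each $\beta$, sum (3c) over the at most $q^2$ pairs $(u_0,v_0)$ of this form. We obtain

$$\big\langle(u,v)=(P(\alpha),P(\beta))\text{ for some }P\in\mathcal H_h\big\rangle_{h+1}\ge\gamma_h-2\theta-(q+q^2)\eta.$$

These triples are explained in layer $h+1$, unless $h+1=p$ and $\zeta\ne\zeta^*$. Hence, by (5),

$$\gamma_{h+1}\ge\gamma_h-2\theta-(q^2+q+3)\eta\ge\gamma_h-3\theta,$$

which proves the claim.

*Counting New Labels.* Let $h\ge p$. By freshness, no $Q_{u,\zeta}$ is heavy for $S'$. So (6) with $R=S'$, together with (7), gives

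$$\big\langle(h,\beta,v^+)\in S\setminus S'\big\rangle_h\ge1-3n\theta-2\theta-q\eta.$$

By (3a), the total mass at each $\beta$ is at most $1+\eta$. The fraction of points $\beta$ for which $S\setminus S'$ contains a label $(h,\beta,\cdot)$ is therefore at least

$$1-3n\theta-2\theta-(q+1)\eta\ge1-6n\theta=1-\delta.$$

There are at least $n-m=(1-\delta)n$ layers $h\ge p$. Thus $|S\setminus S'|\ge(1-\delta)^2nq\ge(1-2\delta)nq$. □

### 5.4 Cost of an Online Algorithm

**Lemma 6.** *Inequality (4b) holds for every $w\ge0$ and every randomized algorithm with look-ahead $w$.*

**Proof.** The algorithm's random choices are independent of the workload, so we may condition on them and treat it as deterministic. Let $S_t$ be the set of labels whose models run in slot $t$. Define

$$\nu_t=\frac{|S_t\setminus S_{t-1}|}{nq},\qquad\chi_t=\mathbf 1\big\{B|S_t|+g_t(\mathbf y(t))>3\sigma U\big\}.$$

For $t\le0$, set $S_t=\emptyset$ and $\nu_t=\chi_t=0$.

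Suppose that $t\ge1$ and $\chi_t=0$. Then $|S_t|\le3\sigma nq$, and $S_t$ is $\eta$-feasible for the current trigger by Lemma 2(b). Lemma 5 with $S'=\emptyset$ gives $B|S_t|\ge(1-2\delta)U$. If instead $\chi_t=1$, the operational and service costs exceed $3\sigma U\ge(1+2\sigma)U$. Adding the switching costs,

$$\mathrm{ALG}\ge(1-2\delta)UT+\sigma U\sum_{t=1}^T(2\chi_t+\nu_t).\tag{8}$$

Fix $t\in[T]$ and put $t'=t-w-1$. Both $S_{t'}$ and $\chi_{t'}$ are determined by the triggers before slot $t$. Condition on those triggers. If $\chi_{t'}=0$, Lemma 4 shows that for each position at most $M$ values of $\zeta^*$ fail to be fresh. The trigger of slot $t$ is then fresh for $S_{t'}$ with probability at least $1-M/q\ge1-\delta$.

When the trigger is fresh, either $\chi_t=1$, or Lemma 5 gives

$$\nu_{t'+1}+\dots+\nu_t\ge\frac{|S_t\setminus S_{t'}|}{nq}\ge1-2\delta.$$

Consequently,

$$\mathbb E\big[\chi_{t'}+\chi_t+\nu_{t'+1}+\dots+\nu_t\big]\ge1-3\delta.$$

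Sum over $t\in[T]$. Each $\chi$ appears at most twice and each $\nu$ at most $w+1$ times, so

$$(w+1)\,\mathbb E\sum_{t=1}^T(2\chi_t+\nu_t)\ge(1-3\delta)T.$$

Substituting this into (8) proves (4b). □

### 5.5 The Overall Competitive Ratio

**Theorem 1.** *For every integer $\sigma\ge1$ and every $\varepsilon\in(0,1)$, there are a $\sigma$-bounded system with constant prices and an i.i.d. workload, of size polynomial in $\sigma/\varepsilon$, with the following property. For every $w\ge0$, every positive multiple $T$ of $\sigma\lceil6/\varepsilon\rceil$, and every randomized algorithm for $\mathsf P$ with look-ahead $w$,*

$$\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\Big(1+\frac\sigma{w+1}\Big)\mathbb E[\mathrm{OPT}].$$

*No such algorithm has a competitive ratio below this factor, even if it knows the workload distribution.*

**Proof.** The dimensions and data in Section 4 are integers polynomial in $\sigma/\varepsilon$. The inequality follows from Lemmas 3 and 6, because $(1-3\delta)/(1+3\delta)\ge1-6\delta\ge1-\varepsilon$. Letting $T\to\infty$ in (4a) and (4b) removes any additive constant $r_0$. □

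The matching upper bound is the argument of Lin et al. [3]. We choose one fixed-horizon controller at random instead of averaging them, which preserves integrality.

**Theorem 2.** *For every $w\ge0$, some randomized algorithm with look-ahead $w$ is $(1+\sigma/(w+1))$-competitive on all $\sigma$-bounded instances. For integers $\sigma\ge1$, this ratio is optimal.*

**Proof.** Choose a residue modulo $w+1$ uniformly at random. Start a new window at slot $1$ and at each slot with that residue. At the start of a window, solve $\mathsf P$ exactly on the window as if no instance were running, and follow that plan. The true cost is at most the planned cost.

An optimal schedule $\mathbf y^*$, restricted to the window, is one candidate plan. If the window starts at $t>1$, the cold start adds at most $\sum_js_jy^*_j(t)\le\sigma\sum_jb_j(t)y^*_j(t)$ to its cost. Each $t>1$ starts a window with probability $1/(w+1)$. The expected total is therefore at most $(1+\sigma/(w+1))\mathrm{OPT}$. Optimality follows from Theorem 1 as $\varepsilon\to0$. □

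We draw three conclusions from these bounds.

1. The linear dependence on $\sigma$ in the ratio stated in [1] is not an artifact of dependent rounding. No guarantee of the form $\sigma^{1-\Omega(1)}\operatorname{polylog}N$ is possible.
2. A constant ratio requires exact predictions for $\Omega(\sigma)$ slots. Knowing the distribution does not suffice, even when all but one request per slot is known in advance.
3. The offline schedule of Lemma 3 routes whole requests, never outsources and loses no accuracy. The lower bound thus also holds when requests are indivisible.

## 6 Comparison With Per-Request Deadlines

Let $\mathsf P_{\mathrm D}$ be problem $\mathsf P$ with (1c) replaced by the rule that $x_{ijk}=0$ whenever $d_{jk}>L_i$. The rule binds both the online algorithm and the offline optimum. To show that averaging is what causes the polynomial lower bound, we adapt the online submodular cover method of Gupta and Levin [7] to $\mathsf P_{\mathrm D}$.

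### 6.1 Diminishing Returns

The next lemma is a form of the known submodularity of generalized flows [14].

**Lemma 7.** *In $\mathsf P_{\mathrm D}$, the decrease in $g_t(\mathbf y)$ from one more instance of model $j$ is nonnegative, and it is nonincreasing in every coordinate of $\mathbf y$.*

**Proof.** By linear programming duality, $g_t(\mathbf y)=\sum_ic_iA_i(t)-V(\mathbf y)$, where

$$V(\mathbf y)=\min_{\rho\ge0}\ \sum_je_jy_j\rho_j+\sum_iA_i(t)\Phi_i(\rho).$$

Here $\Phi_i(\rho)$ is the maximum of $0$ and the values $c_i-\omega a_{ijk}-f_{jk}\rho_j$ over the pairs $(j,k)$ with $d_{jk}\le L_i$. Hence $V$ is nondecreasing and concave.

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Then

$$\Phi_i(\rho\wedge\rho')=\max\{\Phi_i(\rho),\Phi_i(\rho')\},\qquad\Phi_i(\rho\vee\rho')\le\min\{\Phi_i(\rho),\Phi_i(\rho')\}.$$

Take $\rho,\rho'$ optimal for $\mathbf y,\mathbf y'$. Use $\rho\wedge\rho'$ for $\mathbf y\vee\mathbf y'$ and $\rho\vee\rho'$ for $\mathbf y\wedge\mathbf y'$. Applying the rearrangement inequality in each coordinate yields

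$$V(\mathbf y\vee\mathbf y')+V(\mathbf y\wedge\mathbf y')\le V(\mathbf y)+V(\mathbf y').$$

This proves the claim for the coordinates other than $j$. Concavity proves it for coordinate $j$. □

The lemma fails under (1c), where adding a fast model can increase the value of a slow one.

### 6.2 A Polylogarithmic Ratio

We use the following result of Gupta and Nagarajan [15]. Suppose that the constraints of a linear covering program with nonnegative data arrive online, each with at most $k\ge2$ nonzero coefficients. Then a deterministic algorithm maintains a feasible, coordinatewise nondecreasing solution whose cost is $O(\log k)$ times the optimum.

**Theorem 3.** *Let $D=\sum_jE_j$. Suppose a number $\Gamma\ge3$ is known such that $\sum_ic_iA_i(t)\le\Gamma\min_jb_j(t)$ for all $t$. Then $\mathsf P_{\mathrm D}$ has a randomized $O(\log(D+2)\log\Gamma)$-competitive algorithm without look-ahead.*

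**Proof.** *Leases.* We first pass to intervals, in the manner of [16]. For each model $j$, partition time online. An interval starts at a slot $t_0$ and absorbs further slots as long as its total price $\sum b_j(t)$ stays at most $s_j$. If $b_j(t_0)>s_j$, the interval consists of $t_0$ alone.

A *lease* $\lambda$ consists of one of the $E_j$ instances and one such interval. Its price is $s_j+\max\{s_j,b_j(t_0)\}$. This pays for launching the instance at any time in the interval and running it to the interval's end.

Decompose an optimal schedule into maximal runs of individual instances. Consider a run with operational cost $C$ that meets $k$ intervals. Two consecutive intervals have total price above $s_j$, so $\lfloor(k-2)/2\rfloor s_j\le C$, and hence $ks_j\le2C+3s_j$. The corresponding leases cost at most $2ks_j+C\le6(C+s_j)$.

*Fractional Solution.* Let $\Omega_t$ be the set of $D$ leases whose intervals contain $t$. For $Z\subseteq\Omega_t$, let $G_t(Z)$ be the service cost when exactly those instances run. Introduce a variable $\tilde y_\lambda\ge0$ for each lease, at its price, and a variable $\psi_t\ge0$ of cost $1$ for each slot. In slot $t$, present the Wolsey constraints [17]

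$$\psi_t+\sum_{\lambda\in\Omega_t\setminus Z}\big(G_t(Z)-G_t(Z\cup\{\lambda\})\big)\tilde y_\lambda\ge G_t(Z)\qquad\forall Z\subseteq\Omega_t.\tag{9}$$

By Lemma 7, they are satisfied by the leases covering the optimal schedule, with $\psi_t$ equal to its service cost. The optimum of this program is therefore at most $6\,\mathrm{OPT}$.

Each constraint has at most $D+1$ nonzero coefficients. After scaling the variables to unit cost, a lease's price is needed only when the lease first appears. The algorithm of [15] thus maintains a solution of cost $O(\log(D+2))\,\mathrm{OPT}$.

*Rounding.* Give each lease an independent exponential threshold of mean $1$. In slot $t$, run the leases of $\Omega_t$ whose thresholds are at most $\tilde y_\lambda\ln\Gamma$. Since $\tilde y_\lambda$ never decreases, each lease is launched at most once, with probability at most $\ln\Gamma$ times the final value of $\tilde y_\lambda$.

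We bound the service cost by the exponential-clock argument of [18], also used in [7]. Fix the fractional values in slot $t$. For $r\ge0$, let $Z_r$ contain the leases of $\Omega_t$ with threshold at most $r\tilde y_\lambda$. As $r$ grows, each absent lease enters at rate $\tilde y_\lambda$. So (9) gives

$$\frac{d}{dr}\,\mathbb E[G_t(Z_r)]\le\psi_t-\mathbb E[G_t(Z_r)].$$

Integrating up to $r=\ln\Gamma$ bounds the expected service cost by $\psi_t+G_t(\emptyset)/\Gamma$.

In slot $t$, the optimum either runs nothing and pays $G_t(\emptyset)$, or pays at least $\min_jb_j(t)\ge G_t(\emptyset)/\Gamma$. The terms $G_t(\emptyset)/\Gamma$ therefore sum to at most $\mathrm{OPT}$. The total expected cost is at most $\ln\Gamma$ times the fractional cost, plus $\mathrm{OPT}$. □

**Corollary 1.** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $N$, the following hold on instances of size at most $N$.*

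*(a) No randomized algorithm for $\mathsf P$ with look-ahead at most $N^\gamma$ is $N^\gamma$-competitive. The ratio of expected costs exceeds $N^\gamma$ already at a horizon $T\le N$.*

*(b) Problem $\mathsf P_{\mathrm D}$ has a randomized $O(\log^2N)$-competitive algorithm without look-ahead.*

**Proof.** Take $\varepsilon=1/2$ in Theorem 1. For some constant $C$ and all $\sigma\ge2$, the size and the shortest admissible horizon are at most $\sigma^C$. Part (a) follows with $\sigma=\lfloor N^{1/C}\rfloor$ and $\gamma=1/(3C)$. For (b), prices are positive integers, so Theorem 3 applies with $D\le N^2$ and $\Gamma=N^3$. □

## 7 Conclusion

For the inference serving problem of [1] with an integer switching-to-operating cost ratio $\sigma\ge1$, the optimal randomized competitive ratio with look-ahead $w$ is $1+\sigma/(w+1)$. Polynomial-size systems with known i.i.d. workloads already approach this value. Replacing average latency by per-request deadlines lowers the achievable ratio from polynomial to polylogarithmic in the instance size.

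These results have three limits. The polynomial is large: for fixed $\varepsilon$, the construction uses $\Theta(\sigma^{62})$ models, so it says nothing against the empirical ratios that [1] reports for small systems. The lower bound relies on capacities and latency thresholds being enforced exactly. Finally, the algorithms of Theorems 2 and 3 are not claimed to run in polynomial time. We leave open the best exponent in Corollary 1(a).
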